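# The Round-Regret Tradeoff of Collaborative Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ agents that each play $T$ episodes of the same Markov decision process and communicate only between $R$ rounds. We determine the minimax regret up to logarithmic factors, as a function of $K$, $T$, $R$ and the numbers of states, actions and steps, whenever the episode length exceeds $R$ by a polylogarithmic factor. No burn-in is needed. When the agents have many episodes, the regret is $K^{2^{-R}}$ times the centralized optimum. When the agents are numerous, a second obstacle takes over, and the regret grows as $T^{1/(2R)}$.

## 1 Introduction

Reinforcement learning is commonly scaled up by running many agents at once, and the agents can profit from one another only when they stop to communicate. The collaborative learning (CL) model [HKK+13, TZZ19] measures this cost by the number of rounds. Karpov and Zhang [KZ24] gave the first tradeoffs between rounds and regret in this model, for multi-armed bandits, and asked for the corresponding tradeoffs in reinforcement learning. This paper answers their question for tabular episodic Markov decision processes (MDPs).

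**Regret Minimization in Episodic MDPs.** An MDP has $S$ states, $A$ actions and $H$ steps per episode. Every episode starts in a fixed state $s_1$. A *triple* $x=(h,s,a)$ stands for taking action $a$ in state $s$ at step $h$. It produces an *outcome* $(o,s')$, consisting of a reward $o\in[0,1]$ and a next state $s'$, drawn from an unknown distribution that depends on $x$. We write $d=SAH$ for the number of triples.

Let $V^\pi$ be the expected total reward of a policy $\pi$, let $V^\star=\max_\pi V^\pi$, and let $\mathrm{gap}(\pi)=V^\star-V^\pi$. For a single agent playing $n\ge d$ episodes, the minimax regret is $\tilde\Theta(\sqrt{SAH^3n})$ [DMKV21, ZCLD24].

**The Collaborative Learning Model.** At each time $t\in[T]$, each agent $k\in[K]$ plays one episode in its own copy of the MDP. Its policy $\pi_t^{(k)}$ may depend on its own earlier episodes and on the messages it has received. Time is divided into at most $R$ rounds, and the agents exchange arbitrary messages between rounds. The expected regret is
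$$\mathbb E\sum_{t\in[T]}\sum_{k\in[K]}\mathrm{gap}\big(\pi_t^{(k)}\big).$$
Our algorithm fixes all round lengths in advance. Our lower bound holds even if any agent may end the current round after any episode, as is usual in federated reinforcement learning. We assume $T\ge d$ throughout.

**The Batched Learning Model.** A batched algorithm fixes the policies of a whole round at its start, so it can be distributed over $K$ agents. It makes no use of *local adaptivity*. The bandit lower bound of [KZ24] is matched, up to logarithmic factors, by the better of a batched algorithm and an algorithm that never communicates. For MDPs, however, a batched algorithm needs $\tilde\Omega(H)$ rounds to achieve near-optimal regret [ZJZJ22]. With fewer rounds, local adaptivity and communication have to be combined.

**Our Results.** The notation $\tilde{\ }$ hides powers of $\log(dKT)$. Define
$$\rho=\max_{1\le j\le R}\left(\frac{T}{d\,K^{1-\eta_j}}\right)^{\frac{1}{2+2(j-1)\eta_j}},\qquad \eta_j=2^{j-R}.\tag{1}$$

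1. Every $R$-round algorithm incurs regret $\tilde\Omega(KSAH^2\rho)$ on some MDP, provided that $H$ exceeds $R$ by a polylogarithmic factor (Theorem 1).
2. For all values of the parameters, a polynomial-time $R$-round algorithm has regret $\tilde O(KSAH^2\rho)$, with no lower-order term (Theorem 8).

The formula is simple outside a middle range of $T$.

| Episodes per agent | Minimax regret, up to logarithmic factors |
|---|---|
| $d\le T\le dK$ | $KSAH^2\cdot (T/d)^{1/(2R)}$ |
| $dK\le T\le dK^{3/2}$ | $KSAH^2\cdot\rho$ |
| $T\ge dK^{3/2}$ | $K^{2^{-R}}\cdot\sqrt{SAH^3KT}$ |

If $T\ge dK^{1+\epsilon}$ for a constant $\epsilon>0$, then $O(\log\log K)$ rounds give the centralized regret $\tilde O(\sqrt{SAH^3KT})$, however large $S$, $A$, $H$ and $T$ are. As $T$ decreases to $dK$, the number of rounds needed rises to $\Theta(\log K/\log\log K)$, for $d\le K^{O(1)}$ (Corollary 9). For bandits with the same parameters, $O(\log\log K)$ rounds still suffice [GHRZ19].

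The additional obstacle in MDPs is that a rarely visited region can hide a fresh bandit problem behind a combination lock. A few rounds of communication barely help to open the lock. Once it is open, each agent must solve the problem behind it alone until the next round. Our algorithm shows that this obstacle and the familiar one from bandits account for the whole tradeoff.

## 2 Related Work

**Work in the Collaborative Learning Model.** The model was developed for best arm identification [HKK+13, TZZ19]. For regret minimization in bandits, [WHCW20] studied the amount of communication, and [KZ24] proved gap-dependent round-regret tradeoffs. Our lower bound uses the idea from [KZ24] of projecting a collaborative algorithm onto a single agent.

**Work in the Batched Learning Model.** Minimax tradeoffs for batched bandits appear in [PRCS16, GHRZ19]. The square-root branch of our recursion (2) is the analogue of their grid. For MDPs with $n$ episodes, [ZJZJ22] obtained regret $\tilde O(\sqrt{SAH^3n})$ in $O(H+\log\log n)$ batches, with lower-order terms that include $S^{11/2}A^{9/2}H^{17/2}$. Lower bounds that exploit the depth of an MDP appear in [ZJZJ22] and, for cooperative reward-free exploration, in [BLM26]. Neither allows an agent to adapt from episode to episode within a round.

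**Other Work in Multi-Agent Reinforcement Learning.** Federated algorithms attain the leading term $\tilde O(\sqrt{SAH^3KT})$ with $\tilde O(KSAH^2)$ rounds [ZZX24], or with about $SAH(\log T+K\log\log T)$ rounds [LTM+24]. This line of work also treats arbitrary initial states and heterogeneous agents, which we do not. A round lower bound for a class of federated Q-learning algorithms with a generative model is given in [SC24]. Cooperative learning in linear MDPs is studied in [DP21, MHWG23]. None of these papers determines the regret for a given number of rounds.

## 3 The Lower Bound

Throughout, $L=\lceil C_0\ln(2dKT)\rceil$ for a sufficiently large absolute constant $C_0$, and $\log$ has base 2.

**Theorem 1.** *Let $S\ge4$, $A\ge2$ and $H\ge100RL^2$. For every $R$-round collaborative algorithm, there is an MDP on which its expected regret is $\Omega(KSAH^2\rho/L^3)$. If $T\ge dK$, the condition on $H$ can be weakened to $H\ge100\min\{R,L\}L^2$.*

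### 3.1 The Setup

For $\lambda\ge1$, define
$$y_1(\lambda)=\lambda^2,\qquad y_r(\lambda)=\min\Big\{\lambda^2\,y_{r-1}(\lambda),\ \lambda\sqrt{K\,y_{r-1}(\lambda)}\Big\}.\tag{2}$$
Informally, $dy_r(\lambda)$ is the latest time at which round $r$ can end if each agent may incur regret $Hd\lambda$ per round. Let $\rho_0=\max\{1,\sqrt{T/(dK)}\}$. The following fact is proved in Appendix B.

**Fact 2.**

(a) *$y_r(\lambda)$ is nondecreasing in $r$, is increasing in $\lambda$, and lies in $[\lambda^2,K\lambda^2]$.*

(b) *$\rho\ge\rho_0$ and $y_R(\rho)=T/d$. The maximum in (1) is attained at $j=R$ if $T\le dK$, and at $j=1$ if $T\ge dK^{3/2}$.*

(c) *If $\lambda\ge2\rho_0$ and $y_{r-1}(\lambda)\le T/d$, then $y_r(\lambda)\ge2y_{r-1}(\lambda)$.*

(d) *If $T\ge dK$ and $2\le\alpha\le K^{1/4}$, the least $R$ for which $\rho\le\alpha\rho_0$ is*
$$\Theta\left(\frac{\log K}{\log(\alpha T/(dK))}+\log\frac{\log K}{\log\alpha}\right).$$

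### 3.2 The Hard Inputs

A hard input consists of $G\le\min\{R,L\}$ *gadgets*. Gadget $r$ has an entry probability $p_r\le1/G$ and a bias $\Delta_r\le1/4$. Let $I=S-3$, $J=\lfloor H/(4G)\rfloor$ and $H_0=\lceil H/3\rceil$. Under either condition on $H$ in Theorem 1,
$$IJA\ge\frac d{32G}\qquad\text{and}\qquad IJ\ge64G.\tag{3}$$

The states are *idle*, *win*, *lose*, and $I$ *lanes*. Win and lose are absorbing. The only reward is 1 for being in win at each of the last $H_0$ steps.

Gadget $r$ occupies steps $2J(r-1)+2,\dots,2Jr+1$. An episode starts in idle, which serves as a waiting state as in [DMKV21]. Regardless of the actions, it moves to lane $i$ at the first step of gadget $r$ with overall probability $p_r/I$. With the remaining probability it stays idle forever. Each lane of a gadget has two parts.

- **The lock.** Each of the first $J$ steps has a secret action, its *key*. The key keeps the episode in the lane, and any other action leads to lose.
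- **The cells.** The $j$-th of the last $J$ steps of lane $i$ is a *cell* $c=(i,j)$ with a secret action $\theta_c$. With probability $1/(J-j+1)$ the episode is *settled* there, and otherwise it stays in the lane. An episode settled with action $a$ moves to win with probability $\frac12+\Delta_r\mathbf 1[a=\theta_c]$, and to lose otherwise.

Thus an episode that passes a lock is settled at a uniformly random cell of its lane. All secret actions are independent and uniform. It suffices to bound the regret averaged over them, so we may assume that the algorithm is deterministic.

Under a deterministic policy $\pi$, possibly history dependent, at most one partial trajectory leads to a cell $c$. Let $\pi(c)$ be the action taken there, or a fixed action if there is no such trajectory. Failing a lock costs more than choosing a wrong action in a cell. Hence, for every $r$,
$$\mathrm{gap}(\pi)\ge H_0p_r\Delta_r\cdot\frac1{IJ}\sum_{c\text{ in gadget }r}\mathbf 1[\pi(c)\ne\theta_c].\tag{4}$$

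### 3.3 What the Agents Cannot Learn

The first lemma says that $K$ agents with few rounds open a lock about as slowly as one agent. Its proof is in Appendix C.

**Lemma 3.** *Let $H\ge100RL^2$, $t\le T$ and $p_rt\le d/(640G)$. With probability at least $1-e^{-L/2}$, no episode played up to time $t$ passes a lock of gadget $r$.*

The second lemma concerns a single learner. Its proof is in Appendix D.

**Lemma 4.** *Consider a deterministic learner that plays episodes and then outputs a policy $\pi$. Suppose that it can observe settlements of gadget $r$ only in a fixed set of at most $n$ of its episodes, where $\Delta_r^2np_r\le d/(2^{20}G^3)$. Then every event $\mathcal F$ with $\Pr[\mathcal F]\ge1/(2G)$ satisfies*
$$\mathbb E[\mathbf 1_{\mathcal F}\cdot\mathrm{gap}(\pi)]\ge\frac{H_0p_r\Delta_r}{8G}.$$

The event $\mathcal F$ need not be determined by what the learner sees. This is what lets us handle rounds that are ended by other agents.

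### 3.4 The Lower Bound Proof

**Intuition.** Suppose that no communication takes place between times $dy$ and $dy'$, where $y\ll y'\le Ky$. A frequently entered gadget with bias $1/\sqrt{Ky}$ cannot be learned from the available data, and it costs each agent about $Hdy'/\sqrt{Ky}$. A gadget with entry probability $1/y$ is still locked at time $dy$. Each agent then enters it about $dy'/y$ times without help, which costs about $Hd\sqrt{y'/y}$. Keeping both costs below $Hd\lambda$ gives (2).

We first assume $\rho\ge2\rho_0$, and write $y_r=y_r(\rho)$. By Fact 2, $y_1\ge4$ and $y_r\ge2y_{r-1}$ for $2\le r\le R$. Hence $R\le L$, and so $H\ge100RL^2$ under either condition of the theorem.

Call $r$ *common* if $r=1$ or $y_r=\rho\sqrt{Ky_{r-1}}$. Otherwise call it *rare*, in which case $y_r=\rho^2y_{r-1}$. Let $w_r=1$ for common $r$ and $w_r=1/y_{r-1}$ for rare $r$. We use $G=R$ gadgets with
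$$p_r=\frac{w_r}{640G},\qquad\Delta_r=\frac{\rho}{100\,G\,w_ry_r}.$$
Since $w_ry_r\ge\rho^2$, we have $\Delta_r\le1/4$.

**Identifying a Critical Window.** Let $t_0=0$ and $t_r=\lfloor dy_r\rfloor$. Then $t_R=T$ and $t_r-t_{r-1}\ge dy_r/4$. The agents communicate at most $R-1$ times, so one of the $R$ open intervals $(t_{r-1},t_r)$ contains no end of a round. Fix an $r$ for which this happens with probability at least $1/R$, and call this event $\mathcal F$.

If $r$ is rare, remove from $\mathcal F$ the event that a lock of gadget $r$ is passed by time $t_{r-1}$. Since $p_rt_{r-1}\le d/(640G)$, Lemma 3 applies. In both cases $\Pr[\mathcal F]\ge1/(2G)$.

**Projection onto a Single Agent.** Fix an agent $k$ and a time $t\in(t_{r-1},t_r]$, and define a single learner as follows.

1. It simulates all agents up to time $t_{r-1}$. If $r$ is rare and an episode passes a lock of gadget $r$, it stops before observing the settlement and outputs a fixed policy.
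2. It simulates agent $k$ alone up to time $t-1$, as if no further round ended.
3. It outputs that agent's policy for time $t$.

We run the learner on the same randomness as the agents. On $\mathcal F$, its output is $\pi_t^{(k)}$.

If $r$ is common, the learner plays at most $n=Kt_{r-1}+t_r\le2d(y_r/\rho)^2$ episodes, where we used $y_r\ge\rho^2$. If $r$ is rare, only the at most $n=t_r$ episodes of the second part can reveal settlements of gadget $r$. In both cases
$$np_r\le\frac d{320G}\left(\frac{w_ry_r}{\rho}\right)^2,\qquad\text{so}\qquad\Delta_r^2np_r\le\frac d{2^{20}G^3}.$$

**Large Regret in the Critical Window.** Summing Lemma 4 over $k$ and $t$, the expected regret is at least
$$K\cdot\frac{dy_r}4\cdot\frac{H_0p_r\Delta_r}{8G}=\Omega\left(\frac{KHd\rho}{R^3}\right).$$

**The Case $\rho<2\rho_0$.** Take $G=1$ and $p_1=1/640$.

If $T\ge dK$, set $\Delta_1=\frac1{100}\sqrt{d/(KT)}$. Apply Lemma 4 to the learner that simulates all agents up to time $t-1$, with $n=KT$ and $\mathcal F$ the sure event. The regret is $\Omega(KTH\Delta_1)=\Omega(KHd\rho_0)$.

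If $T<dK$, then $\rho<2$. Set $\Delta_1=1/4$ and apply Lemma 3 with $t=d$. Each of the first $Kd$ episodes has expected reward at most $H_0e^{-L/2}\le H_0p_1/4$, whereas $V^\star\ge H_0p_1/2$. The regret is $\Omega(KHd)$.

This completes the proof of Theorem 1. ∎

## 4 The Algorithm

In this section and its proofs, rewards are divided by $H$, and policies are deterministic and Markov. For a function $f$ on triples, let $f(\pi)=\mathbb E^\pi\sum_hf(x_h)$, where $x_1,\dots,x_H$ is the trajectory. A *cost* is a function $g\ge0$ with $\min_ag(h,s,a)=0$ for all $h$ and $s$.

A *dataset of size $n$* contains $n(x)$ outcomes of each triple $x$. The *uncertainty* of a trajectory under such a dataset is
$$u_n=\min\Big\{1,\ \sum_{h=1}^H\frac1{n(x_h)}\Big\},\qquad\text{with }1/0=\infty.$$

The agents do not coordinate their exploration. Each collects data that make $\mathbb E^\pi u_n$ small for *every* nearly optimal $\pi$, and the datasets are merged at the end of the round.

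Algorithm 1 uses the following parameters, where $C_1,C_2\ge1$ are the constants in Lemmas 5 and 6. Let $B=C_1dL^4$ and $\Lambda=46C_2L\rho$. Let $m_r$ be the least power of two that is at least $\min\{T,\,dy_r(2\rho)\}$.

---
**Algorithm 1: CollaborativeRL** (run by each agent, and stopped after $T$ episodes)

For rounds $r=1,2,\dots$:

1. For phases $i=0,1,\dots,\log m_r$:
   - If $i=0$, set $g=0$. Otherwise set $g=\mathrm{Estimate}(\mathcal D\cup\mathcal P_{r-1,i})$, where $\mathcal P_{0,i}$ is empty.
   - Set $(\Pi,n)=\mathrm{Explore}(g/\Lambda,\,2^i)$ and $\mathcal D=\mathrm{Replay}(\Pi,n)$.
2. Run $\mathrm{Replay}(\Pi,n)$ another $L$ times and broadcast the resulting datasets.
3. For $i\in[L]$, let $\mathcal P_{r,i}$ be the union of the $i$-th datasets of all agents.

---

$\mathrm{Replay}(\Pi,n)$ plays each policy in the list $\Pi$ once and keeps the first $n(x)$ outcomes of each triple $x$. Fixing the sizes in advance makes the outcomes independent, as in [LYCF24]. Whenever a procedure needs more outcomes than it has collected, we say that a *shortage* occurs, and it fills in arbitrary values.

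---
**Algorithm 2: Explore$(g,m)$**

Set $\gamma(x)=1$ for all $x$. For $t=1,\dots,m$:

1. Let $N_t(x)$ be the number of training outcomes of $x$ collected so far in this call. Let $n_t(x)=0$ if $N_t(x)<10L$. Otherwise let $n_t(x)$ be the largest power of two that is at most $N_t(x)/8$.
2. Set $W_t(H+1,\cdot)=0$. For $h=H,\dots,1$, process every $x=(h,s,a)$ as follows, with $n=n_t(x)$.
   - If $n=0$, set $U_t(x)=1$.
   - Otherwise let $\hat\mu,\hat v$ be the empirical mean and variance of $W_t(h+1,s')$ on the first $n$ training outcomes of $x$. Let $\check\mu,\check v$ be those on the first $n$ holdout outcomes. Double $\gamma(x)$ as long as
   $$\hat\mu+\tfrac3{16}\hat v+\gamma(x)/n<\check\mu+\tfrac1{16}\check v.$$
   Then set $U_t(x)=\min\{1,\ \hat\mu+\tfrac3{16}\hat v+(\gamma(x)+L^2+1)/n\}$.

   Set $W_t(h,s)=\max_a(U_t-g)(h,s,a)$, and let $\pi_t$ choose the first maximizing action.
3. Play $\pi_t$ twice. The first episode supplies training outcomes, and the second supplies holdout outcomes.

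Return $\Pi=(\pi_1,\dots,\pi_m)$ and $n=n_m$.

---

Bonuses of order $1/n$ were used for exploration in [MDJ+21]. The difficulty is that $W_t$ depends on the visit counts, and thus on the very data used to evaluate it. A union bound over all value functions would lose a factor of $S$.

Algorithm 2 instead detects overfitting with a reusable holdout [DFH+15], and enlarges the bonus only where it finds some. The profile argument of [ZCLD24] then bounds the *total* enlargement by $\tilde O(d)$. The next lemma is proved in Appendix E.

**Lemma 5.** *Let $g$ be a cost and $m\le2T$. With probability at least $1-e^{-L/2}$, no shortage occurs in $\mathrm{Explore}(g,m)$ or in $L+1$ replays of its output, and*
$$\sum_{t=1}^mg(\pi_t)\le B,\qquad\mathbb E^\pi u_n\le\frac Bm+g(\pi)\quad\text{for all }\pi.$$

Coverage that degrades with the estimated regret of a policy is familiar from contextual bandits [AHK+14]. Our costs come from optimistic value iteration with Bernstein bonuses [AOM17].

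---
**Algorithm 3: Estimate** (on a dataset of size $n$)

Set $\hat V(H+1,\cdot)=0$. For $h=H,\dots,1$ and each $x=(h,s,a)$, let $\hat\mu,\hat v$ be the empirical mean and variance of $o+\hat V(h+1,s')$ on the outcomes of $x$. Set
$$\hat Q(x)=\min\Big\{\frac{H-h+1}H,\ \hat\mu+2\sqrt{\frac{\hat vL}{n(x)}}+\frac{14L}{n(x)}\Big\},\qquad\hat V(h,s)=\max_a\hat Q(h,s,a),$$
where the second entry of the minimum is $\infty$ if $n(x)=0$.

Return the cost $g(h,s,a)=\hat V(h,s)-\hat Q(h,s,a)$.

---

The next lemma is proved in Appendix F.

**Lemma 6.** *Let the dataset consist of independent outcomes and have a fixed size $n\le KT$. With probability at least $1-e^{-L/2}$, every $\pi$ satisfies*
$$0\le\hat V(1,s_1)-V^\pi-g(\pi)\le C_2L\cdot\mathbb E^\pi\sqrt{u_n}.$$

The last lemma measures the gain from merging. Its two terms produce the two branches of (2).

**Lemma 7.** *Let $n=n_0+n_1+\dots+n_K$, $\kappa_0=\mathbb E^\pi u_{n_0}$ and $\bar\kappa=\frac1K\sum_{k=1}^K\mathbb E^\pi u_{n_k}$. Then*
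$$\mathbb E^\pi\sqrt{u_n}\le2\sqrt{\bar\kappa/K}+\sqrt{2\bar\kappa\kappa_0}.$$

*Proof.* Let $\bar u=\frac1K\sum_{k=1}^Ku_{n_k}$. On a trajectory with $\bar u<1/2$, the set $\mathcal K=\{k\in[K]:u_{n_k}<1\}$ has more than $K/2$ elements. The inequality between harmonic and arithmetic means gives $1/n(x)\le|\mathcal K|^{-2}\sum_{k\in\mathcal K}1/n_k(x)$. Summing along the trajectory, we get $u_n\le4\bar u/K$.

The other trajectories have total probability at most $2\bar\kappa$, and on them we use $u_n\le u_{n_0}$. The Cauchy–Schwarz inequality, applied to each part, gives the lemma. ∎

Appendix G combines the three lemmas into the following theorem, stated for rewards in $[0,1]$.

**Theorem 8.** *For all $S,A,H,K,R$ and $T\ge d$, Algorithm 1 uses at most $R$ rounds, runs in polynomial time, and has expected regret $O(KSAH^2\rho L^7)$.*

For $T\ge dK$ we have $KSAH^2\rho_0=\sqrt{SAH^3KT}$. Theorems 1 and 8, together with Fact 2(d) for $\alpha=2$ and for $\alpha=L^{\Theta(1)}$, therefore give the number of rounds needed to match a centralized learner.

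**Corollary 9.** *If $T\ge dK$ and $K\ge16$, then regret $\tilde O(\sqrt{SAH^3KT})$ is achievable in*
$$O\left(\log\log K+\frac{\log K}{\log(2T/(dK))}\right)$$
*rounds. Suppose moreover that $S\ge4$, $A\ge2$, $H\ge100L^3$ and $T=dK^{1+\epsilon}\le K^{O(1)}$. Then the number of rounds necessary and sufficient for this regret is*
$$\Theta\left(\log\log K+\min\left\{\frac1\epsilon,\ \frac{\log K}{\log\log K}\right\}\right).$$

## 5 Concluding Remarks

We have shown that the recursion (2) governs the round-regret tradeoff of collaborative reinforcement learning in tabular MDPs.

The two bounds differ by a factor $O(L^{10})$, which we have not tried to optimize. The lower bound needs episodes that are somewhat longer than the number of rounds. For shorter episodes, communication can open the locks, and we have not determined the tradeoff. It would also be interesting to know which classes of MDPs with function approximation obey the same recursion.

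# Appendix

## A Mathematical Tools

Let $\xi_1,\dots,\xi_n\in[0,1]$ be i.i.d. with mean $\mu$ and variance $v$. Let $\hat\mu$ be their average, and let $\hat v=\frac1n\sum_i(\xi_i-\hat\mu)^2$. The *deviation* of the sample is
$$\mathrm{dev}=n\cdot\max\{0,\ |\hat\mu-\mu|+|\hat v-v|-v/16\}.$$

**Lemma 10.** *For $z>0$, with probability at least $1-4e^{-z}$ we have $|\hat\mu-\mu|\le\sqrt{2vz/n}+z/n$ and $\mathrm{dev}\le75z$. Consequently, $\mathbb E\,e^{\mathrm{dev}/150}\le5$.*

*Proof.* Let $\tilde v=\frac1n\sum_i(\xi_i-\mu)^2$, whose summands have variance at most $v$. By Bernstein's inequality, with the stated probability both $|\hat\mu-\mu|$ and $|\tilde v-v|$ are at most $\sqrt{2vz/n}+z/n$. Since $\hat v=\tilde v-(\hat\mu-\mu)^2$,
$$|\hat\mu-\mu|+|\hat v-v|\le3\sqrt{2vz/n}+3z/n\le v/16+75z/n.$$
Integrating the tail gives the last claim. ∎

**Lemma 11.** *Let $N_t$ be the partial sums of an adapted $\{0,1\}$-valued sequence, and let $\nu_t$ be the partial sums of its conditional means. With probability at least $1-2e^{-L}$, we have $\nu_t/2-L\le N_t\le2\nu_t+L$ for all $t$.*

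*Proof.* Apply Ville's maximal inequality to the supermartingales $e^{N_t-2\nu_t}$ and $e^{\nu_t/2-N_t}$. ∎

For $x=(h,s,a)$, let $P_xF$ and $\mathrm{Var}_xF$ be the mean and variance of $F(h+1,s')$ over the next state $s'$.

**Lemma 12.** *Let $F$ take values in $[0,1]$, with $F(H+1,\cdot)=0$. Suppose that $b\ge0$ and that $F(h,s)-P_xF\le b(x)$ for every triple $x=(h,s,a)$ chosen by $\pi$. Then, from any state at any step $h_0$,*
$$\mathbb E^\pi\sum_{h\ge h_0}\mathrm{Var}_{x_h}F\le2\,\mathbb E^\pi\sum_{h\ge h_0}b(x_h).$$

*Proof.* The left side equals $\mathbb E^\pi\sum_{h\ge h_0}[F(h+1,s_{h+1})^2-(P_{x_h}F)^2]$. Shifting the index bounds it by $\mathbb E^\pi\sum_{h\ge h_0}[F(h,s_h)^2-(P_{x_h}F)^2]$. Each of these summands is at most $2b(x_h)$. ∎

## B Proof of Fact 2

Let $z_r=y_r(\lambda)/(K\lambda^2)$. Then $z_1=1/K$ and $z_r=\min\{\lambda^2z_{r-1},\sqrt{z_{r-1}}\}$. This sequence is nondecreasing and lies in $[1/K,1]$. Monotonicity in $\lambda$ is clear from (2), so (a) follows. In (c) we have $z_{r-1}\le1/4$ and $\lambda\ge2$, so $z_r\ge2z_{r-1}$.

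For (b), the terms $j=1$ and $j=R$ of (1) show that $\rho\ge\rho_0$. The first branch of the recursion attains the minimum exactly when $z_{r-1}\le\lambda^{-4}$. So the sequence uses the first branch up to some index $j$ and the second branch afterwards. Switching at any other index gives an upper bound on $z_R$. Hence
$$y_R(\lambda)=\min_{j\in[R]}K\lambda^2\left(\frac{\lambda^{2j-2}}K\right)^{\eta_j}=\min_{j\in[R]}K^{1-\eta_j}\lambda^{2+2(j-1)\eta_j},$$
which equals $T/d$ at $\lambda=\rho$.

If $T\le dK$ and $\lambda=(T/d)^{1/(2R)}$, then $\lambda^{2r-4}/K\le\lambda^{-4}$ for all $r\le R$. Only the first branch is used, so $\lambda=\rho$. If $T\ge dK^{3/2}$, then $\rho^4\ge K$, and only the second branch is used.

For (d), let $\lambda=\alpha\rho_0$. Then $\rho\le\lambda$ exactly when $\log(1/z_R)\le2\log\alpha$. The quantity $\log(1/z_r)$ starts at $\log K\ge4\log\alpha$. Each step subtracts $2\log\lambda$ from it or halves it, whichever leaves more. The number of steps needed is therefore at least the larger, and at most the sum, of the numbers needed by the two operations alone. ∎

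## C Proof of Lemma 3

The condition on $H$ gives $J>12RL$. For every episode, draw in advance the lane it enters and the randomness of its settlement.

Fix a lane of gadget $r$. At the start of a round, let $f$ be the deepest step of this lock at which any agent has acted, with $f=0$ initially. Condition on the joint history and on the first $f$ keys. The later keys have influenced nothing, so they are still independent and uniform.

Fix an agent and a length $\ell\le T$. Let the agent continue for $\ell$ episodes as if the round did not end, and let $X$ be the number of steps beyond $f$ that it passes. Its number of entries into the lane is $Z\sim\mathrm{Bin}(\ell,p_r/I)$.

Fix all randomness other than the keys at steps $f+i,f+i+1,\dots$ of this lock. This determines the order in which the agent would try distinct actions at step $f+i$ if all its attempts there failed. Complete this order to a permutation, and let $M_i$ be the number of actions that precede the key. The $M_i$ are thus independent, uniform on $\{0,\dots,A-1\}$, and independent of $Z$.

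Every failed attempt uses up an entry, so $X\ge i$ implies $M_1+\dots+M_i\le Z$. For $A\ge2$ we have
$$\mathbb E\,e^{-M_1/A}=\frac{1-e^{-1}}{A(1-e^{-1/A})}\le e^{-1/5}\qquad\text{and}\qquad e^{1/A}-1\le\frac2A.$$
Therefore
$$\Pr[X\ge i]\le\mathbb E\,e^{(Z-M_1-\dots-M_i)/A}\le\exp\left(\frac{2\ell p_r}{IA}-\frac i5\right).$$

Take a union bound over the at most $dKT$ choices of lane, round, agent and length. With probability at least $1-e^{-L/2}$, we always have $X<10\ell p_r/(IA)+5L$. Over the first $\ell$ time steps of a round, $f$ grows by at most one plus the largest $X$ among the agents. So, by (3), at time $t$
$$f\le\frac{10tp_r}{IA}+R(5L+1)\le\frac J2+6RL<J.\qquad∎$$

## D Proof of Lemma 4

For each cell $c$ of gadget $r$, let $X_c=\mathbf 1[\pi(c)=\theta_c]-1/A$. Let $\bar X$ be the average of the $X_c$.

Fix $c$ and all secrets other than $\theta_c$. Let $\mathbb P_a$ be the law of the learner's observations when $\theta_c=a$. Let $\mathbb P_0$ be their law when every action at $c$ wins with probability $1/2$.

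An episode is settled at $c$ with probability at most $p_r/(IJ)$, and $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\Delta_r))\le4\Delta_r^2$. The chain rule gives $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\Delta_r^2np_r/(IJ)$. By Pinsker's inequality and (3),
$$\frac1A\sum_a\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\sqrt{\frac{2\Delta_r^2np_r}{IJA}}\le\frac1{128G}.$$

Let $c'\ne c$. If the observations were drawn from $\mathbb P_0$, independently of $\theta_c$, then $X_cX_{c'}$ would have mean zero. Since $|X_cX_{c'}|\le1$, its true mean is at most $1/(64G)$. Hence
$$\mathbb E\bar X^2\le\frac1{IJ}+\frac1{64G}\le\frac1{32G}\le\frac{\Pr[\mathcal F]}{16}.$$
By Cauchy–Schwarz, $\mathbb E[\mathbf 1_{\mathcal F}\bar X]\le\Pr[\mathcal F]/4$. The fraction of cells with $\pi(c)\ne\theta_c$ is at least $\frac12-\bar X$. So (4) gives $\mathbb E[\mathbf 1_{\mathcal F}\,\mathrm{gap}(\pi)]\ge H_0p_r\Delta_r\Pr[\mathcal F]/4$, and the lemma follows. ∎

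## E Proof of Lemma 5

**Tables.** For each triple, draw in advance an i.i.d. table of training outcomes, a table of holdout outcomes, and one table for each replay. Episodes read their outcomes from the appropriate tables in order.

In the *idealized* run, a procedure that needs the first $n$ outcomes of a table reads them directly, whether or not they have been collected. The real and idealized runs agree until the first shortage. In the idealized run, the holdout tables affect the computation only through the multipliers $\gamma$.

**Counts.** Let $\nu_t(x)=\sum_{i<t}\Pr^{\pi_i}[x\text{ is visited}]$. Apply Lemma 11 to the real run, stopped at the first shortage. Except with probability $O(dLe^{-L})$, its bounds hold for the training counts, the holdout counts and the counts of all replays.

If $N_t(x)\ge10L$, the holdout count of $x$ is then at least
$$\nu_t(x)/2-L\ge N_t(x)/4-5L/4\ge N_t(x)/8\ge n_t(x).$$
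The same bound with $t=m$ applies to each replay. So no shortage occurs, and it remains to analyze the idealized run.

**Holdout Deviations.** Since $g$ is a cost and $U_t\in[0,1]$, we have $W_t\in[0,1]$. Let $\gamma_t(x)$ be the multiplier used in $U_t(x)$. It is doubled only when it is below $2n_t(x)$. Both $(n_t(x))_t$ and $(\gamma_t(x))_t$ are therefore nondecreasing sequences in $\{0,1,2,4,\dots\}\cap[0,m]$. There are at most $(m+1)^{1+\log m}\le e^{L^2/1000}$ such sequences.

Fix $x=(h,s,a)$ and one such sequence, and consider the run in which $(\gamma_t(x))_t$ is forced to equal it. That run never reads the holdout table of $x$, so its functions $W_t$ are independent of this table. Apply Lemma 10 with $z=L^2/75$, and take a union bound over $x$, the sequence, $t$ and the sample size.

The idealized run coincides with the forced run for the realized sequence. So, except with probability $e^{-L}$, every holdout sample used by the algorithm has deviation at most $L^2$.

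**Training Deviations.** Let $D(x)$ be the largest deviation, over all $t$, of the training sample used at $x$. An empty sample has deviation zero. We claim that, except with probability $e^{-L}$,
$$\sum_xD(x)\le150dL^2.\tag{5}$$

Fix a *profile*, meaning a choice of all the sequences $(n_t(x),\gamma_t(x))_t$, and fix a time $t(x)$ for each $x$. There are at most $e^{2dL^2/1000}m^d$ such choices. Define $W_t$ from the profile and the training tables by the formulas for $U_t$ and $W_t$ in Algorithm 2. Let $\mathrm{dev}_x$ be the deviation at $x$ at time $t(x)$.

For a fixed profile, $W_t(h+1,\cdot)$ depends only on the tables of steps after $h$. Given those tables, the deviations at later steps are determined, and the deviations at step $h$ are independent and satisfy Lemma 10. Integrating out steps $1,2,\dots,H$ in turn gives
$$\mathbb E\exp\Big(\sum_x\mathrm{dev}_x/150\Big)\le5^d.$$
Markov's inequality and a union bound over the choices prove (5).

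From now on, assume that all the events above hold. They fail with total probability at most $e^{-L/2}$.

**One Backup.** Let $\mu=P_xW_t$, $v=\mathrm{Var}_xW_t$ and $n=n_t(x)>0$. By the definition of deviation,
$$\mu+\frac v8-\frac{D(x)}n\le\hat\mu+\frac{3\hat v}{16}\le\mu+\frac v4+\frac{D(x)}n,$$
$$\mu-\frac{L^2}n\le\check\mu+\frac{\check v}{16}\le\mu+\frac v8+\frac{L^2}n.$$
Thus no doubling takes place once $\gamma(x)\ge D(x)+L^2$, and so $\gamma(x)\le2(D(x)+L^2)$ at all times. Using the exit condition of the doubling loop and $n\ge(N_t(x)+1)/32$, we obtain
$$\min\Big\{1,\ P_xW_t+\frac1{n_t(x)}\Big\}\le U_t(x)\le P_xW_t+\frac{\mathrm{Var}_xW_t}4+\beta_t(x),\tag{6}$$
where $\beta_t(x)=128(D(x)+L^2)/(N_t(x)+1)$. This also holds when $n_t(x)=0$, since then $U_t(x)=1\le\beta_t(x)$.

**The Total Cost.** Let $\Sigma_t=\mathbb E^{\pi_t}\sum_h\mathrm{Var}_{x_h}W_t$. Lemma 12 and (6) give $\Sigma_t\le\Sigma_t/2+2\beta_t(\pi_t)$, so $\Sigma_t\le4\beta_t(\pi_t)$. By telescoping,
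$$W_t(1,s_1)+g(\pi_t)=\mathbb E^{\pi_t}\sum_h\big(U_t(x_h)-P_{x_h}W_t\big)\le2\beta_t(\pi_t).$$

The count bounds give $\nu_{t+1}(x)+1\le4L(N_t(x)+1)$, and hence
$$\sum_t\frac{\nu_{t+1}(x)-\nu_t(x)}{N_t(x)+1}\le4L\ln(m+1)\le4L^2.$$
Together with (5), for a large enough $C_1$,
$$\sum_t\big(W_t(1,s_1)+g(\pi_t)\big)\le1024L^2\sum_x\big(D(x)+L^2\big)\le B.\tag{7}$$
This proves the first inequality of the lemma.

**Coverage.** Fix $\pi$. We show by backward induction that
$$W_t(h,s)\ge\mathbb E^\pi\Big[\min\Big\{1,\sum_{h'\ge h}\frac1{n_t(x_{h'})}\Big\}-\sum_{h'\ge h}g(x_{h'})\ \Big|\ s_h=s\Big].$$
Let $x$ be the triple chosen by $\pi$ at $(h,s)$. Let $u'$ and $g'\ge0$ be the expected truncated sum and the expected cost over the steps after $h$. The induction hypothesis gives $P_xW_t\ge u'-g'$. By (6),
$$W_t(h,s)\ge\min\{1,\ 1/n_t(x)+u'\}-g'-g(x),$$
and Jensen's inequality completes the induction.

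Since $n\ge n_t$, it follows that $\mathbb E^\pi u_n\le W_t(1,s_1)+g(\pi)$ for every $t$. Averaging over $t$ and using (7) proves the second inequality. ∎

## F Proof of Lemma 6

Let $\mu(x)$ and $v(x)$ be the true mean and variance of $o+\hat V(h+1,s')$, and let $e(x)=\hat Q(x)-\mu(x)$. The function $\hat V(h+1,\cdot)$ is independent of the outcomes at step $h$. So, except with probability $4de^{-L}\le e^{-L/2}$, Lemma 10 holds with $z=L$ at every $x$ with $n(x)>0$.

In particular, $v\le2\hat v+80L/n$ and $\hat v\le2v+75L/n$ at these triples. Since also $\mu(x)\le(H-h+1)/H$, every $x$ satisfies
$$0\le e(x)\le O\Big(\sqrt{v(x)L/n(x)}+L/n(x)\Big).\tag{8}$$

By telescoping, $\hat V(1,s_1)-V^\pi=g(\pi)+e(\pi)$, which proves the lower bound. The same identity, started at any state and step, shows that the expected remaining sum of $e$ is at most 1.

Let $\tau$ be the first step at which $\sum_{h\le\tau}1/n(x_h)\ge1$, or $H+1$ if there is none. The steps from $\tau$ on contribute at most $\Pr^\pi[\tau\le H]\le\mathbb E^\pi\sqrt{u_n}$ to $e(\pi)$. Let $\Sigma=\sum_hv(x_h)$. By (8) and Cauchy–Schwarz, the earlier steps satisfy
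$$\sum_{h<\tau}e(x_h)=O\big(\sqrt{L\Sigma u_n}+Lu_n\big).\tag{9}$$

It remains to bound $\Sigma$. Apply Lemma 12 with $F=\hat V$ and $b(x)=\hat V(h,s)-P_x\hat V$. This $b$ is nonnegative by (8), and its expected sum telescopes to at most 1. Since $v(x)\le1/(2H^2)+2\mathrm{Var}_x\hat V$, the expected remaining sum of $v$ is at most 5 from any state and step.

The remaining sum therefore exceeds 10 with probability at most $1/2$, and each term is at most 1. By the Markov property, $\Pr^\pi[\Sigma>11j]\le2^{-j}$ for every integer $j\ge1$. Hence
$$\mathbb E^\pi\sqrt{\Sigma u_n}\le\sqrt{11L}\;\mathbb E^\pi\sqrt{u_n}+\sqrt H\,2^{-L}.$$
The last term is at most $(KT)^{-1/2}\le\mathbb E^\pi\sqrt{u_n}$. Substituting into (9) and using $u_n\le\sqrt{u_n}$ gives $e(\pi)=O(L)\cdot\mathbb E^\pi\sqrt{u_n}$. ∎

## G Proof of Theorem 8

**Round Complexity.** Write $y_r=y_r(2\rho)$, and let $R'$ be the first $r$ with $dy_r\ge T$. Fact 2 gives $R'\le\min\{R,L\}$. Round $R'$ would last at least $m_{R'}\ge T$ episodes, so no later round is started. The running time is polynomial, since each policy is computed by backward induction.

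Stopping at time $T$ only reduces the regret, so we analyze $R'$ complete rounds. For $2\le r\le R'$, let $\sigma_r=m_r/m_{r-1}\ge1$. Since $m_r\le2dy_r$ and $m_{r-1}\ge dy_{r-1}$, the recursion (2) gives
$$m_1\le8d\rho^2,\qquad\sigma_r\le8\rho^2,\qquad\sigma_rm_r\le16dK\rho^2.\tag{10}$$

**The Good Event.** Give every call of Explore and Replay its own tables, and consider the idealized execution. The input of a call of Explore is independent of the tables of that call and its replays, so Lemma 5 applies.

The input of Estimate in phase $i$ consists of prefixes of the tables of $K+1$ replays. The lengths of these prefixes are independent of those tables. Indeed, each length is fixed before its replay, the agent does not use $\mathcal P_{r-1,i}$ before phase $i$, and it receives no message during the round. The total size is at most $(K+1)\cdot2T/8\le KT$ at each triple. So Lemma 6 applies conditionally on the lengths.

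There are $O(KL^2)$ calls. Except with probability $1/(KT)$, both lemmas hold for all of them, and the real execution equals the idealized one. Assume this from now on.

**The Invariant.** We show by induction over rounds and phases that, in a phase with $m=2^i$ and $\varepsilon=\Lambda B/m$,
$$\mathrm{gap}(\pi)\le2g(\pi)+\varepsilon\quad\text{and}\quad g(\pi)\le\mathrm{gap}(\pi)+\varepsilon\qquad\text{for all }\pi.\tag{11}$$
By Lemma 5, applied to $g/\Lambda$, (11) implies that the output of the phase satisfies
$$\sum_{t=1}^m\mathrm{gap}(\pi_t)\le3\Lambda B,\qquad\mathbb E^\pi u_n\le\frac{2B}m+\frac{\mathrm{gap}(\pi)}\Lambda\quad\text{for all }\pi.\tag{12}$$

For $i=0$, (11) holds because $g=0$ and $\varepsilon\ge1$. Now let $i\ge1$ in round $r$, and let $n$ be the size of the dataset passed to Estimate. Lemma 6, applied to an optimal policy, gives $\hat V(1,s_1)\ge V^\star$. Fix $\pi$, and set
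$$\Gamma=\hat V(1,s_1)-V^\pi\ge\mathrm{gap}(\pi),\qquad Y=\frac{\Gamma+\varepsilon}\Lambda.$$
Since $Y\ge B/m\ge d/m_r$, we have $\sqrt Y\le Y\sqrt{m_r/d}$.

By (12) for the previous phase, the local dataset has expected uncertainty $\kappa_0\le4Y$. In round 1, this and (10) give $\mathbb E^\pi\sqrt{u_n}\le2\sqrt Y\le6\rho Y$.

In a later round, (12) for the last phase of round $r-1$ at all agents gives $\bar\kappa\le2\sigma_rY$. By Lemma 7 and (10),
$$\mathbb E^\pi\sqrt{u_n}\le Y\left(2\sqrt{\frac{2\sigma_rm_r}{dK}}+4\sqrt{\sigma_r}\right)\le23\rho Y.$$

In both cases, Lemma 6 and the choice of $\Lambda$ give $0\le\Gamma-g(\pi)\le(\Gamma+\varepsilon)/2$. Hence $\Gamma\le2g(\pi)+\varepsilon$, which implies the first inequality in (11).

A policy that is greedy for $\hat Q$ has cost zero, so applying this bound to it gives $\hat V(1,s_1)-V^\star\le\varepsilon$. Therefore every $\pi$ satisfies $g(\pi)\le\Gamma\le\mathrm{gap}(\pi)+\varepsilon$. This completes the induction.

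**Regret.** A round has at most $L$ phases. Each phase plays its list of policies three times, and the last list is played another $L$ times. By (12), the regret of one agent over all rounds is at most
$$L\cdot4L\cdot3\Lambda B=O(d\rho L^7).$$
The failure event adds at most 1 to the total expected regret. Summing over the $K$ agents and multiplying by $H$ to undo the scaling gives $O(KSAH^2\rho L^7)$. ∎
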